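# A Structural Criterion Deciding When Newton-Type Methods Keep Their Scalar Order Along the Orbits of an Analytic System

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-Jacobian three-step schemes that have order eight for one equation have order six in a single step on a general system. We ask whether the sequence of iterates obeys this barrier. For an analytic system in $n$ unknowns with a simple zero, the R-order is six from almost every nearby starting point if the $n$-fold composition of an explicit sextic map is not identically zero. Otherwise it exceeds six on every convergent orbit. In the plane the next possible order is $2+2\sqrt5$, and as $n$ grows the possible orders become dense in $[6,\infty)$. We also determine the analytic systems on which no order is ever lost, for methods built from function values, Jacobians and constant scalar coefficients. Every such method keeps its scalar order as its R-order if and only if, in the complex algebra of Taylor coefficients at the zero, no subalgebra generated by one vector has a simple quotient of dimension above one. Triangular systems meet this condition. On a system that fails it, there are methods of arbitrarily high scalar order whose R-order is one fixed integer.

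*2020 Mathematics Subject Classification.* 65H10; 37F80; 16R10.

*Key words and phrases.* nonlinear systems; R-order of convergence; order barrier; triangular systems; central polynomials.

## 1. Introduction

A method for $\mathcal F(x)=0$ may lose order when one equation is replaced by a system. Janngam and Comemuang [6] identified such a loss in the schemes

$$
\begin{cases}
y_k=x_k-\mathcal F'(x_k)^{-1}\mathcal F(x_k),\\
z_k=y_k-\tau(t_k)\,\mathcal F'(x_k)^{-1}\mathcal F(y_k),\\
x_{k+1}=z_k-\alpha(t_k)\,\mathcal F'(x_k)^{-1}\mathcal F(z_k),
\end{cases}
\qquad t_k=\mathcal F'(x_k)^{-1}\mathcal F'(y_k). \tag{1}
$$

Throughout, $\tau$ and $\alpha$ are real polynomials in $t$ and $t^{-1}$ such that, with $P=1-t$,

$$
\tau(t)=1+P+\tfrac54P^2+O(P^3),\qquad \alpha(t)=1+P+\tfrac32P^2+O(P^3). \tag{2}
$$

These are the conditions under which order eight is claimed in [11, 13, 14]. The analysis in [6] traces a drop to order six to the difference of two matrices, $R_k-Q_k^2$, and gives a method PC8 that repairs it. It also names two situations that hide the drop: an invariant line, and enough affine equations.

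Do the iterates themselves converge with order six? The barrier concerns one step taken from a generic direction. After the first step, however, the direction of the error is chosen by the method. The residuals in [6, Table 5] suggest that this matters: on the boundary-value problem S3, two schemes of measured one-step order 6.000 have computed order 8.00.

Section 4 gives a finite test that decides the question for each analytic system. Section 5 contains the main result, a description of all analytic systems on which *every* method keeps its scalar order along its orbits. Both mechanisms of [6] are special cases. Section 6 shows that (1) can converge with order strictly between six and eight, and Section 7 returns to the test problems.

That the R-order can exceed the one-step order is classical [8, Chapter 9], and Castro Marín [2] stresses the distinction for evaluation barriers. The usual test for equality [8, Section 10.1] requires the leading error term to vanish in no direction, which is too much to ask of (1). Our replacement uses the potential-theoretic approach of Hubbard and Papadopol [5] and Sibony [12]. For dominant superattracting germs in two variables, Favre and Jonsson [3] proved that the attraction rate is a quadratic integer and governs almost every orbit. Their theorem does not say which rates a given numerical scheme produces.

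The model for Section 5 is McCoy's theorem [7]: complex matrices are simultaneously triangularisable exactly when their commutators, multiplied by arbitrary polynomials in the matrices, are nilpotent. The use of trees to compare scalar and vector order is familiar from Runge–Kutta theory [1]. We know of no earlier classification of systems by the order retained along orbits.

## 2. Notation

Let $\mathcal F$ be real analytic near a simple zero $x^*\in\mathbb R^n$. A *method* is a fixed finite program that starts from $x$ and builds vectors in two ways. It may take linear combinations with constant real coefficients, and it may form

$$
\mathcal J^{-1}\mathcal F(x+b),\qquad \mathcal J^{-1}\mathcal F'(x+b)\,c,\qquad\text{where}\quad \mathcal J=\sum_i\gamma_i\mathcal F'(x+a_i),\quad \sum_i\gamma_i=1. \tag{3}
$$

Here the $\gamma_i$ are real constants, and $a_i,b,c$ are zero or vectors already built. The output $\Phi(x)$ is $x$ plus one of the vectors built. Newton's method, (1) and PC8 are all methods in this sense.

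Methods are invariant under affine changes of the unknowns and linear recombinations of the equations. We therefore normalise $x^*=0$ and $\mathcal F'(0)=I$, and write

$$
\mathcal F(x)=x+\sum_{k\ge2}B_k[x,\dots,x] \tag{4}
$$

with $B_k$ symmetric and $k$-linear. We extend $\mathcal F$ and $\Phi$ holomorphically, use the maximum norm, and let $\Delta_r$ be the closed complex polydisc of radius $r$. If $\mathcal F,\mathcal G$ are normalised and $\pi$ is linear, then

$$
\pi\circ\mathcal F=\mathcal G\circ\pi\quad\Longrightarrow\quad \pi\circ\Phi_{\mathcal F}=\Phi_{\mathcal G}\circ\pi . \tag{5}
$$

Indeed $\pi\mathcal F'(x)=\mathcal G'(\pi x)\pi$, so $\pi$ respects each operation in (3).

The *one-step order* $\operatorname{ord}\Phi$ is the lowest degree in the Taylor series of $\Phi$. The *scalar order* of a method is its least one-step order on a single equation, and we assume it is at least two. The Taylor coefficients of $\Phi$ are polynomials in the $B_k$, so real and complex equations give the same scalar order.

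The *order of an orbit* $x_k=\Phi^k(x_0)\to0$ is its R-order,

$$
\liminf_{k\to\infty}\big(\log(1/\|x_k\|)\big)^{1/k}.
$$

If $\operatorname{ord}\Phi^m\ge Q\ge2$, every convergent orbit has order at least $Q^{1/m}$. We say that a method has *order $\lambda$ along almost every orbit* if two things hold: every convergent orbit has order at least $\lambda$, and equality holds for Lebesgue-almost every real $x_0$ in some neighbourhood of $0$.

## 3. The error of one step

Write $ab=B_2[a,b]$, a commutative product that need not be associative, and let $L_av=av$. Put

$$
D(x)=L_{x^2}-L_x^2,\qquad C(x)=2D(x)^2x^2. \tag{6}
$$

The matrix $D(x)$ is the leading part of the defect $R_k-Q_k^2$ of [6]. Below, $y,z,t$ are the quantities in (1) computed from $x$, and $P=I-t$, $h=\|x\|$.

**Lemma 3.1.** *For scheme (1) the following hold.*

(i) *$\Phi(x)=Wz+O(h^8)$, where $z=D(x)x^2+O(h^5)$ and, for a constant $\kappa$,*

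$$
W=2L_y-\tfrac12P^2+\kappa P^3+O(h^4)=2D(x)+O(h^3). \tag{7}
$$

*Hence $\Phi(x)=C(x)+O(h^7)$, and $\Phi(x)=O(h^8)$ if $D\equiv0$.*

(ii) *Let $\mathcal F(x)=x+\varepsilon H(x)$ with $H(x)=O(h^2)$. Put $K=H'(x)$ and $g=Kx-H(x)$, and form $L$ from the quadratic part of $H$. Then, as $\varepsilon\to0$,*

$$
\Phi(x)=2\varepsilon^5\big(L_g-\tfrac14K^2\big)^2g+O(\varepsilon^6). \tag{8}
$$

*Proof.* Put $G=\mathcal F'(y)^{-1}$, so that $\mathcal F'(x)^{-1}=tG$. By (2),

$$
\tau(t)t=I+\tfrac14P^2+O(P^3),\qquad \alpha(t)t=I+\tfrac12P^2-\kappa P^3+O(P^4).
$$

With $W=I-\alpha(t)tG$, the last two lines of (1) become

$$
z=y-\tau(t)t\,G\mathcal F(y),\qquad \Phi(x)=Wz-\alpha(t)tG\,(\mathcal F(z)-z).
$$

For (i), substitute $y=x^2+O(h^3)$, $P=2L_x+O(h^2)$, $G=I-2L_y+O(h^4)$ and $G\mathcal F(y)=y-y^2+O(h^6)$. This gives $z=(L_y-\frac14P^2)y+O(h^5)$ and (7), and then $\mathcal F(z)-z=O(h^8)$.

For (ii), substitute $y=\varepsilon g+O(\varepsilon^2)$, $P=\varepsilon K+O(\varepsilon^2)$, $G=I-2\varepsilon^2L_g+O(\varepsilon^3)$ and $G\mathcal F(y)=y-\varepsilon^3L_gg+O(\varepsilon^4)$. This gives

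$$
z=\varepsilon^3(L_g-\tfrac14K^2)g+O(\varepsilon^4),\qquad W=2\varepsilon^2(L_g-\tfrac14K^2)+O(\varepsilon^3),
$$

and $\mathcal F(z)-z=O(\varepsilon^7)$. □

For one equation $D\equiv0$, so the scalar order is at least eight. On a system the one-step order is six exactly when $C\not\equiv0$. This is slightly stronger than the hypothesis $D\not\equiv0$ used in [6]. Since $D(x)x=0$, the map $C$ vanishes whenever $x^2$ is parallel to $x$.

## 4. What the leading term determines

In this section $\Phi$ is any real analytic germ with $\operatorname{ord}\Phi\ge2$. A standard argument transfers lower bounds from complex points to almost all real ones.

**Lemma 4.1.** *Let $\lambda>1$ and let $r$ be small. If $\sup_{\Delta_r}\|\Phi^k\|\ge e^{-c\lambda^k}$ for some $c$ and all large $k$, then almost every real orbit starting near $0$ has order at most $\lambda$.*

*Proof.* The functions $u_k=\log\|\Phi^k\|$ are plurisubharmonic and nonpositive near $\Delta_{2r}$. Consider the slit disc $\{|\zeta|<2r\}\setminus[-r/2,r/2]$. Seen from any point of the circle $|\zeta|=r$, its harmonic measure dominates a fixed multiple $\gamma>0$ of length on $E=[-r/3,r/3]$. So a nonpositive subharmonic function $u$ satisfies $u(\zeta)\le\gamma\int_Eu$ on that circle.

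The maximum of $u_k$ on $\Delta_r$ is attained at a point whose coordinates all have modulus $r$. Applying the inequality there, one variable at a time, gives $\int_{E^n}|u_k|\le\gamma^{-n}c\lambda^k$. Thus $\sum_kk^{-2}\lambda^{-k}|u_k|$, summed over large $k$, is integrable on $E^n$. At almost every point, $|u_k|\le k^2\lambda^k$ for large $k$. □

**Theorem 4.2** (Barrier along orbits)**.** *Let $\Phi(x)=C(x)+O(\|x\|^{d+1})$ on $\mathbb R^n$, where $C$ is any homogeneous polynomial map of degree $d\ge2$. Let $C^n$ be its $n$-fold composition.*

(i) *If $C^n\not\equiv0$, then $\Phi$ has order $d$ along almost every orbit.*

(ii) *If $C^n\equiv0$, every convergent orbit has order at least $(d^n+1)^{1/n}$.*

*For scheme (1) this applies with $d=6$ and $C$ given by (6).*

*Proof.* By induction, $\Phi^k=C^k+O(\|x\|^{d^k+1})$. This proves (ii) and the lower bound in (i). The upper bound takes three steps.

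*Step 1: the images stabilise.* The Zariski closures $Z_k$ of $C^k(\mathbb C^n)$ are irreducible and decreasing, and $Z_{k+1}$ is the closure of $C(Z_k)$. Their dimensions therefore fall strictly until the sequence becomes constant. Hence $Z_{n+1}=Z_n$.

*Step 2: one iterate controls the next.* By Chevalley's theorem, $C^{n+1}(\mathbb C^n)$ contains a nonempty Zariski-open subset of $Z_n$. Its preimage under $C^n$ is a nonempty open subset of $\mathbb C^n$, covered by the closed sets

$$
\{x:\ C^n(x)\in C^{n+1}(\Delta_R)\},\qquad R=1,2,\dots.
$$

By Baire's theorem, one of these contains a polydisc $\Delta'$. Then $C^k(\Delta')\subseteq C^{k+1}(\Delta_R)$ for every $k\ge n$.

Choose $A\ge1$ so that the dilation of $\Delta'$ by the factor $A$ about its centre contains $\Delta_1$. By Bernstein's inequality on complex lines through that centre, the supremum of a polynomial of degree $N$ grows by at most $A^N$ under this dilation. With $\sigma_k=\sup_{\Delta_1}\|C^k\|$ we obtain

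$$
\sigma_k\le A^{d^k}\sup_{\Delta'}\|C^k\|\le A^{d^k}R^{d^{k+1}}\sigma_{k+1}\qquad(k\ge n).
$$

Since $\sigma_n>0$, it follows that $\sigma_k\ge e^{-cd^k}$ for some $c$ and all $k\ge n$.

*Step 3: return to $\Phi$.* The map $C^k$ is a homogeneous part of $\Phi^k$. Cauchy's estimate gives $\sup_{\Delta_r}\|\Phi^k\|\ge r^{d^k}\sigma_k$, and Lemma 4.1 applies. □

When $C^n\equiv0$, the order can often be found by weighting the coordinates. Given $w_i>0$, assign to the monomial $x^\mu$ the weight $\sum_i\mu_iw_i$.

**Lemma 4.3.** *Let $\lambda>1$, and suppose that every monomial of each component $\Phi_i$ has weight at least $\lambda w_i$. Then every convergent orbit has order at least $\lambda$.*

*Suppose also that there is a nonempty index set $\mathcal I$ such that each $\Phi_i$ with $i\in\mathcal I$ has exactly one monomial of weight $\lambda w_i$, and this monomial involves only variables indexed by $\mathcal I$. Then $\Phi$ has order $\lambda$ along almost every orbit.*

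*Proof.* Write the moduli of the coordinates of $x$ as $e^{-w_iT_i}$. Put $T_-=\min_iT_i$ and $T_+=\max_{i\in\mathcal I}T_i$. For large $T_-$, the first hypothesis gives $T_-(\Phi x)\ge\lambda T_-(x)-c$. This proves the first claim.

There is $\eta>0$ such that, for $i\in\mathcal I$, the remaining monomials of $\Phi_i$ have weight at least $(1+2\eta)\lambda w_i$. If $T_-$ is large and $T_+\le(1+\eta)T_-$, the distinguished monomial is therefore at least twice as large as the sum of the others. After enlarging $c$, we get $T_+(\Phi x)\le\lambda T_+(x)+c$.

Start with all $T_i$ equal to a large $T$, and put $c'=c/(\lambda-1)$. By induction,

$$
\lambda^k(T-c')\le T_-(x_k)\le T_+(x_k)\le\lambda^k(T+c').
$$

The condition $T_+\le(1+\eta)T_-$ persists because $T$ is large. This orbit supplies the hypothesis of Lemma 4.1. □

## 5. When every barrier is inactive

Regard $\mathbb C^n$ with the operations $B_2,B_3,\dots$ as an algebra. A *subalgebra* is a subspace $U$ closed under every $B_k$; equivalently, $\mathcal F$ maps $U$ into itself near $0$. It is *cyclic* if it is generated by one vector $e$, and we then write $U=\langle e\rangle$.

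An *ideal* of $U$ is a subspace $N\subseteq U$ with $B_k[N,U,\dots,U]\subseteq N$ for all $k$. In terms of equations, an ideal is a block triangular splitting, in which $\mathcal F$ induces a self-contained system on $U/N$. A nonzero algebra is *simple* if its only ideals are $0$ and itself. By (5), a method acts on subalgebras and quotients as the same method applied to the induced systems.

Call $\mathcal F$ **tame** if every simple quotient of every cyclic subalgebra has dimension one. Subalgebras and quotients of a tame algebra are tame.

**Theorem 5.1** (Dichotomy)**.** *Let $\mathcal F$ be analytic near a simple zero.*

(i) *If $\mathcal F$ is tame, then for every method, every orbit converging to the zero has order at least the scalar order of the method.*

(ii) *If $\mathcal F$ is not tame, there is an integer $d\ge2$ with the following property. For every $p$, some method of scalar order at least $p$, using one Jacobian per step, has order $d$ along almost every orbit of $\mathcal F$.*

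*Proof of* (i). Fix a method of scalar order at least $p$. The sequence $\operatorname{ord}\Phi^m$ is supermultiplicative, so

$$
\nu=\lim_m(\operatorname{ord}\Phi^m)^{1/m}=\sup_m(\operatorname{ord}\Phi^m)^{1/m}
$$

exists in $[1,\infty]$. Every convergent orbit has order at least $\nu$. We prove $\nu\ge p$ for all tame complex systems by induction on the dimension. In dimension one this is the definition of scalar order.

*Case 1: the algebra is not cyclic.* Choose a vector $e$ at which the lowest homogeneous part of every nonzero $\Phi^m$ does not vanish. This excludes only countably many proper algebraic sets. Each $\Phi^m$ then has the same order on the proper subalgebra $\langle e\rangle$ as on the whole space, and the induction hypothesis applies.

*Case 2: the algebra is cyclic, of dimension at least two.* By tameness it has a nonzero proper ideal $N$. Choose linear coordinates $(v,a)$ with $N=\{a=0\}$, and let $1<q<p$. By induction there is $m$ such that $\Psi=\Phi^m$ has order at least $Q=\lceil q^m\rceil$ both on $N$ and on the quotient. The two components of $\Psi$ therefore satisfy

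$$
\Psi_a=O(\|a\|^Q),\qquad \Psi_v=O(\|v\|^Q+\|a\|).
$$

For $\mu(v,a)=\max(\|v\|,\|a\|^{1/Q})$ this says $\mu\circ\Psi=O(\mu^Q)$. Near the origin $\|x\|\le\mu(x)\le\|x\|^{1/Q}$, so $\operatorname{ord}\Psi^k\ge Q^{k-1}$. Hence $\nu\ge q$, and we let $q\to p$. □

For (ii) we use two classical results.

- *Burnside's theorem.* An algebra of operators on a finite-dimensional complex space of dimension at least two, with no nontrivial invariant subspace, is the full matrix algebra.
- *The theorem of Formanek and Razmyslov* [4, 9]. For every $s$ there is a multilinear noncommutative polynomial $c(Y_1,\dots,Y_r)$, with $r\ge1$ and integer coefficients, whose values on complex $s\times s$ matrices are scalar matrices and are not all zero.

*Proof of* (ii). Let $S$ be a simple quotient of a cyclic subalgebra, with $s=\dim S\ge2$, and let $e$ generate $S$.

*Step 1: the multiplication operators fill $\operatorname{End}S$.* A *tree* is either the symbol $x$ or an expression $B_k[\theta_1,\dots,\theta_k]$ in which the $\theta_i$ are trees. In any algebra, a tree defines a homogeneous polynomial map. A *chain* $T(x)$ is a nonempty product of operators of the form

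$$
v\mapsto B_k[\theta_1(x),\dots,\theta_{k-1}(x),v].
$$

The values of the trees at $e$ span $S$. A subspace invariant under every $T(e)$ is therefore an ideal. Since $S$ is simple, Burnside's theorem shows that the operators $T(e)$ span $\operatorname{End}S$.

*Step 2: an error term that one equation cannot detect.* Let $c$ be the polynomial above for $s\times s$ matrices. By multilinearity and Step 1, there are chains $T_1,\dots,T_r$ with $c(T_1(e),\dots,T_r(e))=\beta I$ and $\beta\ne0$. Define

$$
\varphi(x)=c\big(T_1(x),\dots,T_r(x)\big)\,x. \tag{9}
$$

Every monomial of $c$ contains each $T_i$ exactly once. So $\varphi$ is an integer combination of trees, all of the same degree $d\ge2$.

In $S$ we have $\varphi(e)=\beta e$, so no iterate of $\varphi$ vanishes identically on $S$. Trees commute with inclusions of subalgebras and with quotient maps. Hence $\varphi^n\not\equiv0$ on $\mathbb C^n$.

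Substituting the matrix unit $E_{11}$ for every variable of $c$ gives $E_{11}$ times the sum of the coefficients. This matrix must be scalar and $s\ge2$, so that sum is zero. In dimension one all chains commute, and consequently $\varphi\equiv0$ for every single equation.

*Step 3: a method with this error term.* We may assume $p>d$. Put $B_k^x=\frac1{k!}\mathcal F'(x)^{-1}\mathcal F^{(k)}(x)$, so that $B_k^x=B_k+O(\|x\|)$. Let $\varphi^x$ be (9) with each $B_k$ replaced by $B_k^x$.

For $2\le k<p$, choose constants $c_{kj}$ with $\sum_{j=0}^{p-1}c_{kj}j^l=\delta_{kl}$ for $0\le l<p$. Taylor's theorem gives

$$
\sum_{j=0}^{p-1}c_{kj}\,\mathcal F'(x)^{-1}\mathcal F(x+jw)=B_k^x[w,\dots,w]+O(\|w\|^p).
$$

By polarisation, the operations (3) produce $B_k^x[w_1,\dots,w_k]$ with error $O(\|x\|^p)$ from any vectors $w_i=O(\|x\|)$ already built. Working through the trees, they produce $\varphi^x(w)$ with the same error from any such vector $w$.

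Now take $p-1$ chord steps $y\mapsto y-\mathcal F'(x)^{-1}\mathcal F(y)$ from $y=x$, as in Shamanskii's method [10]. The result satisfies $y=O(\|x\|^p)$. Return $y$ plus the computed value of $\varphi^x(x-y)$. This method uses only the Jacobian $\mathcal F'(x)$, and on every system

$$
\Phi(x)=\varphi^x(x)+O(\|x\|^p).
$$

For a single equation $\varphi^x\equiv0$, so the scalar order is at least $p$. For the given system $\Phi(x)=\varphi(x)+O(\|x\|^{d+1})$ with $\varphi^n\not\equiv0$. Theorem 4.2(i) completes the proof. □

Call a system *triangular* if, after linear changes of the unknowns and the equations, its $i$th equation involves only the first $i$ unknowns. Its algebra then has a chain of ideals with one-dimensional steps. Subalgebras and quotients inherit such a chain, so triangular systems are tame.

**Corollary 5.2.** *If $x_0$ lies in a subalgebra on which the analytic system $\mathcal F$ is triangular, and its orbit converges to the zero, then that orbit has at least the scalar order of the method. For (1) its order is at least eight.* □

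This contains both mechanisms of [6, Section 4.1]. An invariant line is a one-dimensional subalgebra, and a system with $n-1$ affine equations is triangular. Unlike those mechanisms, the corollary does not confine the iterates to a line.

## 6. Orders above the barrier

We now return to scheme (1).

### 6.1. The plane

By commutativity, $(ab)c-a(bc)$ changes sign when $a$ and $c$ are exchanged. For $n=2$ it therefore equals $\det(a,c)\,Mb$ for a matrix $M$. From (6),

$$
D(x)v=\det(x,v)\,Mx,\qquad C(x)=2\det(x,x^2)\det(x,Mx)\,Mx. \tag{10}
$$

**Theorem 6.1.** *Apply (1) to an analytic system in two unknowns near a simple zero. If $\det M\ne0$, the order is six along almost every orbit. If $\det M=0$, every convergent orbit has order at least $2+2\sqrt5=6.47\ldots$. On the system*

$$
\xi+\xi^2+\eta^2=0,\qquad \eta+\xi^3=0, \tag{11}
$$

*the one-step order at the origin is six, and the order is $2+2\sqrt5$ along almost every orbit.*

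*Proof.* Write $e_1^2=(a_1,a_2)$, $e_1e_2=(b_1,b_2)$ and $e_2^2=(c_1,c_2)$. Direct calculation gives

$$
M=\begin{pmatrix}a_2c_1-b_1b_2&\mu\\ a_2(c_2-b_1)-b_2(b_2-a_1)&b_1b_2-a_2c_1\end{pmatrix},\qquad \mu=b_1(b_1-c_2)+c_1(b_2-a_1).
$$

In particular $\operatorname{tr}M=0$.

*Step 1: $\det M\ne0$.* The matrix $M$ is not scalar, so $\det(x,Mx)\not\equiv0$. Suppose $\det(x,x^2)\equiv0$. Then $x^2=l(x)x$ for a linear form $l$, and $l(ab)=l(a)l(b)$. Either $l=0$ and $M=0$, or $M$ maps into the line $\ker l$. Both are impossible.

By (10), $C(x)$ is therefore $Mx$ times a nonzero polynomial. Since $M$ is invertible, no iterate of $C$ vanishes identically, and Theorem 4.2(i) applies.

*Step 2: a normal form for $\det M=0$.* If $M=0$, Lemma 3.1 gives order at least eight. Otherwise $M$ is nilpotent, and we choose the basis so that $Me_1=0$. Then $\mu\ne0$ and

$$
c_1a_2-b_1b_2=0,\qquad (c_2-b_1)a_2-(b_2-a_1)b_2=0.
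$$

The matrix of these two relations, acting on $(a_2,b_2)$, has determinant $-\mu$. Hence $a_2=b_2=0$, and every $L_a$ is upper triangular.

With $x=(\xi,\eta)$ and $q=a_1\xi^2+(2b_1-c_2)\xi\eta+c_1\eta^2$, formula (10) gives

$$
D(x)x^2=-\mu\eta^2q\,e_1,\qquad C(x)=2\mu^2\eta^4q\,e_1.
$$

*Step 3: the second component.* The second row of $D$ is zero. By Lemma 3.1(i), the part of degree seven in $\Phi_2$ is $-\mu\eta^2q$ times the cubic part of the entry $W_{21}$.

Let $H_3$ be the cubic part of $\mathcal F$, and let $f$ be its second component. Then

$$
P=2L_x+\big(H_3'(x)-2L_{x^2}-4L_x^2\big)+O(h^3).
$$

In (7), the matrices $L_y$ and $L_x^3$ are upper triangular, so only $-\frac12P^2$ contributes to that cubic part. Its contribution is $-(a_1\xi+(b_1+c_2)\eta)\,\partial_\xi f$. Therefore

$$
\Phi_1=2\mu^2\eta^4q+O(h^7),\qquad
\Phi_2=\mu\eta^2q\,\big(a_1\xi+(b_1+c_2)\eta\big)\,\partial_\xi f+O(h^8).
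$$

*Step 4: weights.* Give $\xi$ weight $1$ and $\eta$ weight $w=\sqrt5/2$, and put $\lambda=2+2\sqrt5$. Then

$$
2+4w=\lambda<7,\qquad 5+2w=\lambda w<8.
$$

The monomials of $\Phi_1$ have weight at least $\lambda$, with equality only for $\xi^2\eta^4$. Those of $\Phi_2$ have weight at least $\lambda w$, with equality only for $\xi^5\eta^2$. The coefficients of these two monomials are $2\mu^2a_1$ and $3\mu a_1^2\delta$, where $\delta$ is the coefficient of $\xi^3$ in $f$.

Lemma 4.3 gives the lower bound, and it gives equality whenever $a_1\delta\ne0$. For (11) we have $a_1=\delta=1$ and $\mu=-1$. □

The order $2+2\sqrt5$ is thus attained on an open dense part of the set where $\det M=0$ and $M\ne0$. It does not depend on which weights satisfying (2) are used.

### 6.2. Higher dimensions

The gap above six closes quickly as $n$ grows. For integers $\ell\ge1$ and $N\ge7$, consider the following system in $\ell+5$ unknowns:

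$$
\begin{aligned}
&v_1+s_0^2=0, && v_{j+1}+s_0v_j=0\quad(j=1,2,3),\\
&s_i+v_4s_{i+1}=0\quad(0\le i<\ell),\qquad && s_\ell+v_4s_0^{N-5}=0.
\end{aligned} \tag{12}
$$

**Theorem 6.2.** *At the zero $0$ of (12), scheme (1) has one-step order six. Its order along almost every orbit is the unique root $\lambda>6$ of*

$$
\lambda^{\ell+1}(\lambda-6)=(N-5)\lambda-N. \tag{13}
$$

*In dimension $n=\ell+5$, these orders meet every interval $(a,a+6^{5-n}]$ with $a\ge6$.*

*Proof.* *Step 1: the weights.* For $\lambda\ge6$, put $\omega_0=1$ and $\omega_{i+1}=\lambda\omega_i-5$. Then $\omega_i\ge1$ and

$$
\omega_i=\frac{5+\lambda^i(\lambda-6)}{\lambda-1},
$$

so (13) says $\lambda\omega_\ell=N$. The function $\lambda\omega_\ell$ equals $6$ at $\lambda=6$, and the recursion shows that its derivative is at least $6^\ell$. This proves that the root is unique and that consecutive roots, starting from $6$, are at most $6^{-\ell}$ apart.

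Fix the root $\lambda$. Give $s_i$ weight $\omega_i$ and each $v_j$ weight $1$.

*Step 2: the possible monomials.* The equation belonging to an unknown $u$ has the form $u+H_u=0$, where $H_u$ is a monomial. Replace $H_u$ by $\varepsilon_uH_u$. By invariance under diagonal scaling, every term of $\Phi_u$ is a constant multiple of

$$
u\prod_{u'}\big(\varepsilon_{u'}H_{u'}/u'\big)^{n_{u'}}, \tag{14}
$$

where the $n_{u'}$ are nonnegative integers and no unknown has a negative exponent. Three facts restrict these terms.

- By (8), $\sum n_{u'}\ge5$.
- We have $n_u\ge1$. Indeed, if $\varepsilon_u=0$, then $\Phi_u=0$ by (5).
- Nonnegativity of the exponents of $v_4,v_3,v_2,v_1$, taken in that order, gives $n_{v_j}\le\sum_in_{s_i}$ when $u$ is one of the $s_i$, and $n_{v_j}\le1+\sum_in_{s_i}$ otherwise.

The first and third facts imply $\sum_in_{s_i}\ge1$.

The quotient $H_{v_j}/v_j$ has weight $1$. The quotient $H_{s_i}/s_i$ has weight $(\lambda-1)\omega_i-4$, which is at least $\lambda-5>1$. So every monomial of $\Phi_{v_j}$ has weight at least $1+4+(\lambda-5)=\lambda$. Every monomial of $\Phi_{s_i}$ has weight at least

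$$
\omega_i+\big((\lambda-1)\omega_i-4\big)+4=\lambda\omega_i.
$$

In the latter case, equality forces $n_{s_i}=n_{v_1}=\dots=n_{v_4}=1$, with all other exponents zero. The corresponding monomial is $s_0^5s_{i+1}$ for $i<\ell$, and $s_0^N$ for $i=\ell$.

*Step 3: that monomial occurs.* We read its coefficient from (8). Every quadratic monomial in (12) contains some $s_j$. A contribution to $\Phi_{s_i}$ involving $L_g$ therefore carries at least two factors of the type $\varepsilon_{s_j}$, and can be ignored.

The remaining expression is $\frac18K^4g$. In it, the required factors arise only from the index path $s_i,v_4,v_3,v_2,v_1$, and the coefficient is $\frac18$. Lemma 4.3 now applies with $\mathcal I=\{s_0,\dots,s_\ell\}$. Finally, the term $\frac18s_0^5s_1$ shows that the one-step order is six. □

Together with Theorem 4.2, this locates the first order above the barrier. For $n\ge6$, the infimum of the almost-everywhere orders exceeding six lies between $(6^n+1)^{1/n}$ and $6+6^{5-n}$. Orders far above eight also occur, although one step from a generic direction still shows slope six.

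## 7. The test systems

### 7.1. A start that hides the barrier

Table 1 evaluates $\log(r_3/r_2)/\log(r_2/r_1)$ on the residuals $r_k$ printed for S3 in [6, Table 5]. No new runs were made.

**Table 1.** Two measurements of order on S3.

| | NLM8 | CCGT1 | ZMO2 | PC8 |
|---|---|---|---|---|
| one step, from [6, Table 3] | 6.000 | 6.001 | 6.000 | 8.003 |
| along the printed orbit | 8.00 | 7.14 | 8.00 | 8.00 |

System S3 is

$$
u_{j-1}-2u_j+u_{j+1}+(u_{j+1}-u_{j-1})^2+(n+1)^{-2}=0,\qquad u_0=u_{n+1}=0.
$$

Call a vector *symmetric* if $u_j=u_{n+1-j}$ for all $j$.

**Proposition 7.1.** *For every $n$, an orbit of (1) on S3 that starts at a symmetric vector and converges to a simple zero has order at least eight.*

*Proof.* The symmetric vectors form an invariant subspace, which contains the limit. On it, use the unknowns $w_j=u_{j+1}-u_j$ for $0\le j<m=\lceil n/2\rceil$. We have $w_m=0$ for even $n$ and $w_m=-w_{m-1}$ for odd $n$. The equations become

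$$
w_j-w_{j-1}+(w_j+w_{j-1})^2+(n+1)^{-2}=0,\qquad j=m,m-1,\dots,1.
$$

In this order they are triangular, and Corollary 5.2 applies. □

The starting vector for these runs is not stated in [6], so we cannot say that this mechanism produced them. Any symmetric start, constant or not, would trigger it. In that case the one-step orders would give no reason to expect PC8 to overtake the other schemes.

### 7.2. Sparsity patterns

A *pattern* is a directed graph on $\{1,\dots,n\}$ containing all loops. A system has that pattern if $\mathcal F_i$ depends on the $j$th unknown only when $i\to j$ is an edge.

**Proposition 7.2.** *If a pattern has no cycles other than loops, every analytic system with that pattern is tame at each simple zero. Otherwise (1) has order six along almost every orbit, for all analytic systems with that pattern whose first two derivatives at the simple zero avoid a proper algebraic set.*

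*Proof.* In the first case the system is triangular after a permutation.

In the second case, the coefficients of $C^n$ are rational functions of the first two derivatives. By Theorem 4.2, one example with $C^n\not\equiv0$ suffices. Number a cycle $1\to2\to\dots\to l\to1$ with $l\ge2$, and read indices on it modulo $l$. Take

$$
\mathcal F_1=u_1+u_2^2,\qquad \mathcal F_2=u_2+u_3^2,\qquad \mathcal F_i=u_i-u_{i+1}\ \ (3\le i\le l),\qquad \mathcal F_i=u_i\ \ (i>l).
$$

The last $n-2$ equations define a plane that is a subalgebra. It carries the system $(\xi+\eta^2,\ \eta+\xi^2)$, for which $M=\operatorname{diag}(1,-1)$. By Step 1 of the proof of Theorem 6.1, no iterate of $C$ vanishes identically. □

For semilinear problems, tameness can be decided without any genericity assumption.

**Proposition 7.3.** *Let $\mathcal F(u)=Au+(g_1(u_1),\dots,g_n(u_n))$ have a simple zero, where each $g_i$ is analytic and not a polynomial. Then $\mathcal F$ is tame if and only if a simultaneous permutation of rows and columns makes $A$ triangular.*

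*Proof.* Sufficiency is clear. For necessity, translate the zero to $0$ and put $A$ in block triangular form with irreducible diagonal blocks. Each diagonal block defines a system of the same type, whose algebra is a quotient of a subalgebra. It is therefore enough to show that the algebra is cyclic and simple when $A$ is irreducible.

Put $J=\mathcal F'(0)$, and let $g_{ik}$ be the Taylor coefficients of $g_i$. Choose distinct $k_i\ge2$ with $g_{ik_i}\ne0$. The determinant $\det(g_{ik_j}u_i^{k_j})$ contains the monomial $\prod_iu_i^{k_i}$, so it is not identically zero. For generic $u$, the vectors $B_{k_j}[u,\dots,u]=J^{-1}(g_{ik_j}u_i^{k_j})_i$ therefore span $\mathbb C^n$. The algebra is cyclic.

An ideal $N$ is invariant under $J^{-1}(\mathcal F'(u)-J)$ for all small $u$, and hence under each $J^{-1}E_{ii}$. Let $\sigma$ be the set of coordinates that do not vanish identically on $N$. Then $J^{-1}\mathbb C^\sigma\subseteq N\subseteq\mathbb C^\sigma$. So $N=\mathbb C^\sigma$, and this coordinate subspace is invariant under $J$. Since $J$ is irreducible, $N$ is $0$ or $\mathbb C^n$. □

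In particular, the Bratu system S7 of [6] is not tame for any $n\ge2$.

## 8. Concluding remarks

A barrier proved for one step binds the iterates of an analytic system exactly when its leading term survives composition with itself. For scheme (1) this is a finite algebraic condition on the first two derivatives. A system escapes all such barriers exactly when it is tame. Triangular structure, which a symmetry of the starting vector can create, is therefore worth checking before an order is estimated from a sequence of residuals.

The methods built in Theorem 5.1(ii) serve only as witnesses and are not meant for computation. The theorem does not say which familiar method loses order on a given system. In particular, we have not decided whether $C^n\not\equiv0$ for the Bratu system on every mesh.

Two further questions remain. One is whether nilpotency of $C$ forces $C\equiv0$ when $\mathcal F$ is a gradient with positive definite Hessian. The other is whether there is a finite test, comparable to Theorem 4.2, for (1) to have order at least eight along its orbits.
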